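\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\argmin}{\mathop{\arg\min}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\HT}{\mathrm{H}_k}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Fast Rates for the Sparse Excess Risk of\\ Iterative Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the worst-case prediction error of Iterative Hard Thresholding (IHT) when no sparse model is assumed to be correct. For $n$ samples, dimension $p$ and sparsity level $k$, Yuan and Li proved a sparse excess risk bound of order $\sqrt{k\log(n)\log(p)/n}$. They reached order $k/n$, up to logarithms, under an extra strong-signal condition. Working with the hypotheses of their slow bound, we show that: 1) on a Euclidean ball and for a fixed restricted condition number, the excess risk at confidence $1-\delta$ is
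\[
\mathcal{O}\left(\frac{\log(2/\delta)}{n}+\Big(\frac{k\log(e+\min\{p,n\}/k)}{n}\Big)^2\right),
\]
so no signal condition is needed, sparsity enters only at second order, and the bound stays finite as $p\to\infty$; 2) both terms are necessary once the condition number exceeds an absolute constant, and the dependence on the condition number is also sharp in a polynomial range of dimensions; and 3) the second term is absent for linear prediction models such as logistic regression.
\end{abstract}

\section{Introduction}

Let $\ell(w;\xi)$ be a loss that is convex in a parameter $w\in\W\subseteq\R^p$, and let $S=\{\xi_i\}_{i=1}^n$ be an i.i.d.\ sample. The population and empirical risks are
\[
F(w):=\E[\ell(w;\xi)],\qquad F_S(w):=\frac1n\sum_{i=1}^n\ell(w;\xi_i).
\]
The task is to find a sparse vector with small population risk. Minimizing $F_S$ subject to $\|w\|_0\le k$, known as $\ell_0$-ERM, is NP-hard~\cite{natarajan}. A standard substitute is Iterative Hard Thresholding~\cite{blumensath,jain},
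\begin{equation}\label{eq:iht}
w_{t+1}=\HT\big(w_t-\eta\nabla F_S(w_t)\big),
\end{equation}
where $\HT$ keeps $k$ entries of largest magnitude and zeroes the others. After $T$ steps one returns either $w_T$ or its refitted version
\[
\tilde w_T:=\argmin\{F_S(w): w\in\W,\ \supp(w)\subseteq\supp(w_T)\}.
\]

\subsection{Problem and motivation}

Let $\bar w$ minimize $F$ over the $\bar k$-sparse vectors of $\W$. The \emph{sparse excess risk} of an output $\hat w$ is $F(\hat w)-F(\bar w)$. The model may be misspecified, so $\nabla F(\bar w)$ need not be small.

The main theorem of Yuan and Li~\cite[Theorem 1]{yuanli} assumes a bounded $G$-Lipschitz loss, an empirical risk that is restricted $\mu$-strongly convex and $L$-smooth with high probability, and $k\ge32\kappa^2\bar k$, where $\kappa=L/\mu$. It bounds the sparse excess risk of $\tilde w_T$ by a multiple of $\sqrt{k\log(n)\log(ep/k)/n}$. Their fast rate~\cite[Theorem 3]{yuanli} further requires every nonzero entry of $\bar w$ to exceed a multiple of
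\[
\frac{\sqrt k}{\mu}\Big(\|\nabla F(\bar w)\|_\infty+G\sqrt{\log(p)/n}\Big).
\]
Under misspecification this condition can fail at every sample size. This leaves the following question.

\begin{center}
\fbox{\parbox{0.93\linewidth}{\emph{What is the exact worst-case order of the sparse excess risk of IHT when nothing is assumed about the signal?}}}
\end{center}

\subsection{Overview of our work and main results}

Theorem~\ref{thm:main} shows that after $\mathcal O(\kappa\log n)$ steps, with high probability,
\begin{equation}\label{eq:intro}
F(w_T)-F(\bar w)\le \frac{CG^2}{\mu}\left(\frac{\log(2/\delta)}{n}+\min\Big\{1,\frac dn,\frac{\kappa d^2}{n^2}\Big\}\right).
\end{equation}
One can always take $d=k\log(e\kappa p/k)$. On balls and boxes one can also take $d=\kappa\log(e\kappa)\,k\log(e+\kappa n/k)$, which does not involve $p$. The refitted output obeys the same bound with $\kappa^{3/2}d^2/n^2$ as the last entry of the minimum.

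The proof has three parts. First, a potential function shows that IHT beats $\bar w$ on the sample by a margin, and that this margin controls both the distance and the Bregman divergence from $\bar w$. Second, the generalization gap splits into a linear part, whose size is free of the dimension, and a nonnegative Bregman part. The margin absorbs the Bregman part at all distances above order $d/n$, which explains the square in~\eqref{eq:intro}. Third, the last steps of the trajectory can be reconstructed approximately from a few samples and a short message. This removes the dependence on $p$.

The second-order term is real. Theorem~\ref{thm:lower} constructs a problem on which IHT, started at zero, selects an overfitted support with probability exponentially close to one. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}
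\hline
Result & Sparse excess risk & Additional conditions\\
\hline
\cite[Theorem 1]{yuanli} & $\mathcal O\big(\sqrt{k\log(n)\log(ep/k)/n}\big)$ & Bounded loss\\
\cite[Theorem 2]{yuanli} & $\mathcal O\big(\sqrt{\log(n)/n}\big)$ & Stable population trajectory\\
\cite[Theorem 3]{yuanli} & $\mathcal O\big(k(\log^3n+\log p)/n\big)$ & Strong signal\\
\hline
Theorem~\ref{thm:main} & $\mathcal O\big(1/n+d_*^2/n^2\big)$ & None\\
Theorem~\ref{thm:linear} & $\mathcal O(1/n)$ & Linear prediction, $\|x\|\le1$\\
Theorem~\ref{thm:lower}, Proposition~\ref{prop:lecam} & $\Omega\big(1/n+d_*^2/n^2\big)$ & $\kappa\ge\kappa_0$, $p\ge16k$\\
\hline
\end{tabular}
\caption{Bounds for misspecified models on a Euclidean ball, with $G,\mu,L,\delta$ fixed and $d_*:=k\log(e+\min\{p,n\}/k)\le n$.\label{tab}}
\end{table}

\subsection{Paper organization}

Section~\ref{sec:related} reviews earlier work and identifies the ideas we borrow. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds. Section~\ref{sec:disc} compares them with each other and with known rates, and Section~\ref{sec:conc} concludes. Complete proofs are in the appendices.

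\section{Related Work}\label{sec:related}

\textbf{Guarantees for IHT.} Jain, Tewari and Kar~\cite{jain} showed that IHT with $k\gtrsim\kappa^2\bar k$ reaches the best $\bar k$-sparse objective value at a linear rate. Liu and Barber~\cite{liubarber} sharpened this through the relative concavity of $\HT$. Their thresholding inequality and one-step analysis are the starting point of our potential function. The closest work on excess risk is~\cite{yuanli}, whose authors returned to sparse learning with $L_q$-stability tools in~\cite{yuanli23}. We know of no earlier bound for IHT in misspecified models in which $k$ and $p$ enter only at order $n^{-2}$, and of no matching lower bound.

\textbf{Fast rates for non-convex classes.} A learner confined to a non-convex comparison class generally cannot attain fast rates under misspecification~\cite{lee}. A learner that leaves the class can do so if it satisfies an \emph{offset} inequality, that is, if it beats the comparator on the sample by a multiple of the squared distance. This principle comes from Audibert~\cite{audibert} and Liang, Rakhlin and Sridharan~\cite{liang}, and is developed in general form in~\cite{kanade}. We show that IHT satisfies such an inequality. The usual localization argument then gives order $d/n$, and most of our work goes into improving on that order.

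\textbf{Generalization in stochastic convex optimization.} For strongly convex losses, dense ERM has a dimension-free fast rate by stability~\cite{klochkov}. Carmon, Livni and Yehudayoff~\cite{carmon} analyzed general convex ERM by separating the gradient at the optimum from a nonnegative Bregman divergence. We use their decomposition at a point that is not a minimizer, and localize it. Our lower bound uses a smoothed form of Feldman's random maximum over a code~\cite{feldman}. Storing the sample in an iterate, so that later gradients can read it, is a device from lower bounds for gradient descent~\cite{schliserman,livni}; see also~\cite{burla}. Here hard thresholding amplifies an arbitrarily small message, so the device is compatible with smoothness and strong convexity. Our $p$-free bound uses sample compression~\cite{littlestone} and Maurey's sampling argument~\cite{pisier}.

\section{Fast Sparse Excess Risk Bounds for IHT}\label{sec:upper}

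\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $\Pi$ for Euclidean projection. For $J\subseteq[p]$, the vector $v_J$ is $v$ with the entries outside $J$ set to zero, and $\R^J$ is the space of vectors supported in $J$. Let $\nabla_Jf=(\nabla f)_J$ and $\|v\|_{(s)}=\max_{|J|\le s}\|v_J\|$. The Bregman divergence of $f$ is
\[
B_f(u,v):=f(u)-f(v)-\ip{\nabla f(v)}{u-v}.
\]
The letters $c,C,C'$ denote positive absolute constants. The domain $\W$ is closed and convex, contains the origin, and $F$ is finite on it. We call $\W$ \emph{coordinate-closed} if $w\in\W$ implies $w_J\in\W$ for every $J$. Centered $\ell_q$-balls and boxes containing the origin are examples.

\begin{assumption}\label{as:lip}
Each $\ell(\cdot;\xi)$ is convex and differentiable on $\R^p$, and $\|\nabla\ell(w;\xi)\|\le G$ for $w\in\W$. We write $\nabla F=\E\nabla\ell$.
\end{assumption}

\begin{assumption}\label{as:rsc}
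There are constants $0<\mu\le L$ and an event $\Ev$ of probability at least $1-\delta_n'$ on which the following holds whenever $\|u-v\|_0\le4k$. We have $B_{F_S}(u,v)\le\frac L2\|u-v\|^2$, and if $u,v\in\W$ then also $B_{F_S}(u,v)\ge\frac\mu2\|u-v\|^2$.
\end{assumption}

\begin{assumption}\label{as:k}
With $\kappa=L/\mu$, the sparsity levels satisfy $\bar k\ge1$ and $32\kappa^2\bar k\le k\le p$.
\end{assumption}

These are Assumptions 1--3 of~\cite{yuanli}, without the bound on the loss values and with the role of the domain made explicit. A Lipschitz function cannot be strongly convex along a whole line, so the assumptions must refer to a bounded region in which the algorithm runs. We allow either of two conventions:
\begin{itemize}
\item[(i)] on $\Ev$, the iterates~\eqref{eq:iht} stay in $\W$; or
\item[(ii)] $\W$ is a centered Euclidean ball, and each iterate is projected onto $\W$ after thresholding.
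\end{itemize}
Throughout, $\eta=2/(3L)$ as in~\cite{yuanli}. In the upper bounds, $w_0$ is any $k$-sparse point of $\W$ and may depend on $S$.

\subsection{An offset inequality for IHT}

The following statement contains all that we need about the progress of the algorithm. Its proof is in Appendix~\ref{app:offset}.

\begin{proposition}\label{prop:offset}
Under Assumptions~\ref{as:lip}--\ref{as:k}, on $\Ev$ and for every $t\ge0$,
\[
F_S(w_t)-F_S(\bar w)+\frac\mu5\|w_t-\bar w\|^2+\frac{B_{F_S}(w_t,\bar w)}{12\sqrt\kappa}\le\frac{2G^2}{\mu}e^{-t/(4\kappa)}.
\]
\end{proposition}

\begin{remark}
The distance term and smoothness alone would give a Bregman term with weight of order $1/\kappa$. The larger weight $1/\sqrt\kappa$ is what yields the sharp factor $\kappa$ in~\eqref{eq:intro}, in place of $\kappa^2$.
\end{remark}

\subsection{The main risk bound}

For $\rho\ge1$ put $\psi_\rho(x):=\min\{1,x,\rho x^2\}$, and define
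\[
d_1:=k\log(e\kappa p/k),\qquad d_2:=\kappa\log(e\kappa)\,k\log(e+\kappa n/k).
\]
Let $d:=\min\{d_1,d_2\}$ if $\W$ is coordinate-closed, and $d:=d_1$ otherwise.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lip}--\ref{as:k} hold, let $T\ge C\kappa\log(en)$, and let $\delta\in(0,1-\delta_n')$. Take $(\hat w,\rho)=(w_T,\kappa)$ or $(\hat w,\rho)=(\tilde w_T,\kappa^{3/2})$. With probability at least $1-\delta-\delta_n'$,
\begin{align}
F(\hat w)-F(\bar w)&\le\frac{18}{\mu}\|\nabla F_S(\bar w)-\nabla F(\bar w)\|_{(2k)}^2+\frac{CG^2}{\mu}\,\psi_\rho\Big(\frac{d+\log(2/\delta)}{n}\Big)\label{eq:main1}\\
&\le\frac{C'G^2}{\mu}\left(\frac{\log(2/\delta)}{n}+\psi_\rho\Big(\frac dn\Big)\right).\label{eq:main2}
\end{align}
\end{theorem}

\begin{proof}[Proof in sketch]
Suppose that $\hat w$ beats $\bar w$ on the sample by about $\mu r^2$. Then $\|\hat w-\bar w\|\lesssim r$ and $B_{F_S}(\hat w,\bar w)\lesssim\min\{\sqrt\rho\,\mu r^2,Gr\}$. Each sample contributes a divergence between $0$ and $\mathcal O(Gr)$. Over $e^{\mathcal O(d)}$ candidate outputs, the population divergence therefore exceeds the empirical one by at most a multiple of
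\[
\sqrt{B_{F_S}(\hat w,\bar w)\,Grd/n}+Grd/n.
\]
This is a small fraction of $\mu r^2$ once $r^2\gtrsim(G/\mu)^2\psi_\rho(d/n)$. The candidates come from a net when $d=d_1$, and from a compressed trajectory when $d=d_2$. Appendix~\ref{app:main} gives the full proof.
\end{proof}

\begin{remark}\label{rem:restricted}
Proposition~\ref{prop:offset}, and~\eqref{eq:main1} with $d=d_1$, use the gradient bound only along $2k$-sparse directions. They remain valid if one only assumes $\|\nabla\ell(w;\xi)\|_{(2k)}\le G$ on $\W$.
\end{remark}

\begin{remark}
Under convention (ii), an exact $k$-sparse minimizer of $F_S$ over $\W$ is a fixed point of IHT on $\Ev$, by~\eqref{eq:descent} below. Since $w_0$ may depend on $S$, Theorem~\ref{thm:main} also covers $\ell_0$-ERM at level $k$, with $\rho=\kappa$.
\end{remark}

\subsection{Linear prediction models}

When the data enter through a linear predictor, the second-order term can be dropped. The next result follows from Proposition~\ref{prop:offset} by the standard offset argument; see Appendix~\ref{app:linear}.

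\begin{theorem}\label{thm:linear}
Let $\ell(w;x,y)=\phi(w^\top x;y)+R(w)$, where $\phi(\cdot;y)$ is $\Lambda$-Lipschitz, $R$ does not depend on the data, and $\Lambda\|x\|_{(2k)}\le G$. Assume the hypotheses of Theorem~\ref{thm:main}, with the gradient bound weakened as in Remark~\ref{rem:restricted}. Put $\mathfrak R_n=\E\|\frac1n\sum_i\sigma_ix_i\|_{(2k)}$, where the $\sigma_i$ are independent uniform signs. For $\hat w\in\{w_T,\tilde w_T\}$, with probability at least $1-\delta-\delta_n'$,
\[
F(\hat w)-F(\bar w)\le\frac C\mu\Big(\Lambda^2\mathfrak R_n^2+\frac{G^2\log(2/\delta)}{n}\Big).
\]
\end{theorem}

\textbf{Implication for sparse logistic regression.} Take $\ell(w;x,y)=\log(1+e^{-2yw^\top x})$, so that $\Lambda=2$, and let Assumptions~\ref{as:rsc} and~\ref{as:k} hold. The conditional law of $y\in\{\pm1\}$ is arbitrary. If $\|x\|\le1$, as in~\cite[Corollary 1]{yuanli}, then $G=2$ and $\mathfrak R_n\le n^{-1/2}$, and the bound is $C\log(2/\delta)/(\mu n)$. This normalization forces $\mu\le1/p$ on a ball, so the dimension is still present through $\mu$. The usual high-dimensional normalization is $\|x\|_\infty\le1$. Then $G^2=8k$ and $\mathfrak R_n^2\le4k\log(2p)/n$, which gives
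\[
F(\hat w)-F(\bar w)\le\frac{Ck\log(2p/\delta)}{\mu n}.
\]
In~\cite[Corollary 3]{yuanli}, this order in $k,p,n$ is obtained for a well-specified model.

\section{Matching Lower Bounds}\label{sec:lower}

Let $\kappa_0:=20000$, a constant we have not tried to optimize, and put
\[
d_-:=k\log\big(e+\min\{p,n/\kappa\}/k\big).
\]

\begin{theorem}\label{thm:lower}
Let $G,\mu>0$, $\kappa\ge\kappa_0$, $\bar k\ge1$, $k\ge32\kappa^2\bar k$, $p\ge16k$ and $n\ge C$. There is a problem on a centered Euclidean ball that satisfies Assumptions~\ref{as:lip}--\ref{as:k} and convention (i), with $L=\kappa\mu$ and $\delta_n'\le3e^{-c\min\{k,n\}}$, and has the following property. On $\Ev$, for $w_0=0$, any rule for breaking ties and every $T\ge C\kappa\log(en)$, both $\hat w=w_T$ and $\hat w=\tilde w_T$ satisfy
\[
F(\hat w)-F(\bar w)\ge\frac{cG^2}{\mu}\,\psi_\kappa\Big(\frac{d_-}{n}\Big).
\]
\end{theorem}

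\begin{proof}[Proof in sketch]
We take exponentially many well-separated sparse directions and give the loss an independent random slope along each. Along one of them the empirical slope is unusually low. The first IHT step writes the sample into a single coordinate. A tiny smooth perturbation reads that coordinate and tips the second step toward the unusual direction. The support never changes again, and the limit can be analyzed directly. Appendix~\ref{app:lower} gives the full proof.
\end{proof}

\begin{remark}
Every loss in the construction is $\mu$-strongly convex on $\R^p$, so dense ERM is uniformly stable on it. The overfitting is caused by the selection of the support.
\end{remark}

The first term of~\eqref{eq:main2} is unavoidable for every estimator. This is a classical two-point bound, proved for completeness in Appendix~\ref{app:lecam}.

\begin{proposition}\label{prop:lecam}
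Let $\delta\in(0,1/8]$ and let the parameters satisfy Assumption~\ref{as:k}. For every estimator $\hat w$ there is a problem on a centered Euclidean ball, satisfying Assumptions~\ref{as:lip} and~\ref{as:rsc} with $\delta_n'=0$, on which
\[
F(\hat w)-F(\bar w)\ge\frac{cG^2}{\mu}\min\Big\{1,\frac{\log(1/\delta)}{n}\Big\}
\]
with probability greater than $\delta$.
\end{proposition}

\section{Discussions}\label{sec:disc}

\subsection{Comparison of the upper and lower bounds}

\textbf{Fixed condition number.} Fix $\kappa\ge\kappa_0$, and let $p\ge16k$, $n\ge C$ and $\delta\le1/8$. On Euclidean balls, $d$ and $d_-$ are both of order $d_*$. Moreover the excess risk never exceeds $2G^2/\mu$ on $\Ev$, by Lemma~\ref{lem:basic}(d). Hence the worst-case sparse excess risk of either output is
\[
\frac{G^2}{\mu}\min\left\{1,\ \frac{\log(1/\delta)}{n}+\Big(\frac{k\log(e+\min\{p,n\}/k)}{n}\Big)^2\right\}
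\]
up to factors that depend only on $\kappa$.

\textbf{Growing condition number.} Suppose $\kappa_0\le\kappa\le p/k\le(n/(\kappa k))^A$ for a constant $A\ge1$. Then $d_1\le CA\,d_-$. In this range the bound~\eqref{eq:main2} for $w_T$ is sharp in all of $n,k,p,\kappa,G,\mu,\delta$, up to a factor that depends only on $A$.

\subsection{Comparison with earlier risk bounds for IHT}

\textbf{Slow rates.} If the loss takes values in $[0,M]$, the excess risk is also at most $M$. The inequality $\min\{M,x\}\le M^{1/4}x^{3/4}$ then shows that Theorem~\ref{thm:main} recovers the rate of~\cite[Theorem 1]{yuanli}, including its prefactor $G^{3/2}M^{1/4}\mu^{-3/4}$. For fixed $G,\mu,L,\delta$, the sample size that guarantees excess risk $\epsilon$ falls from $k/\epsilon^2$ to $1/\epsilon+k/\sqrt\epsilon$, up to logarithms. Our bound is also smaller than that of~\cite[Theorem 2]{yuanli} when $d\lesssim n^{3/4}$, and it does not assume a stable population trajectory.

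\textbf{Fast rates.} Compared with~\cite[Theorem 3]{yuanli}, we remove the strong-signal condition and the separate assumption that $F$ is restricted strongly convex. The rate improves as well. For example, on a ball with $k\le\sqrt n/\log n$ and fixed $G,\mu,L,\delta$, it is $\mathcal O(1/n)$ for every $p$, in place of $\mathcal O(k(\log^3n+\log p)/n)$.

\section{Conclusions}\label{sec:conc}

The sparsity relaxation that makes IHT converge also makes it generalize at a fast rate under misspecification. The cost of selecting the support is of second order, and that cost is attained. Two questions about the condition number remain open. We have not determined its exact role when $p$ is superpolynomial in $n$. For the refitted output, our bounds on the coefficient of $d^2/n^2$ are $\kappa$ from below and $\kappa^{3/2}$ from above. We also stress that Theorem~\ref{thm:lower} concerns IHT and is not a lower bound for all algorithms.

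\appendix
\numberwithin{equation}{section}

\section{Some auxiliary lemmas}

In the appendices we write $f=F_S$.

\emph{Lower tails of nonnegative variables.} The following standard bound allows a few samples to be left out.

\begin{lemma}\label{lem:tail}
Let $t>0$ and $n-t\le N\le n$. Let $X_1,\dots,X_N$ be i.i.d.\ in $[0,b]$ with mean $\nu$. Put $\bar X=\frac1n\sum_{i\le N}X_i$ and $\beta=bt/n$. With probability at least $1-e^{-t}$,
\[
\nu\le\bar X+\sqrt{2\beta\bar X}+5\beta\le2\bar X+6\beta.
\]
\end{lemma}
\begin{proof}
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\E e^{-s(X_1-\nu)}\le e^{s^2b\nu/2}$ for $s\ge0$. So $\sum_iX_i\ge N\nu-\sqrt{2Nb\nu t}$ with probability at least $1-e^{-t}$. This implies $\nu\le\bar X+\beta+\sqrt{2\beta\nu}$, and hence $\sqrt\nu\le\sqrt{\bar X+\beta}+\sqrt{2\beta}$. Substitute the second inequality into the first.
\end{proof}

\emph{Consequences of restricted curvature.}

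\begin{lemma}\label{lem:basic}
On $\Ev$, let $|I|\le4k$, $u,v\in\W\cap\R^I$ and $h=\nabla_If(u)-\nabla_If(v)$. Then:
\begin{itemize}
\item[(a)] $\|h\|^2\le2LB_f(u,v)$;
\item[(b)] $B_f(v,u)\le2\sqrt\kappa\,B_f(u,v)$;
\item[(c)] $\|u-v-\eta h\|\le(1-\frac4{9\kappa})\|u-v\|$;
\item[(d)] $\|u-v\|\le2G/\mu$.
\end{itemize}
\end{lemma}
\begin{proof}
Convexity and smoothness give $0\le B_f(u-h/L,v)\le B_f(u,v)-\|h\|^2/(2L)$, which is (a). Next,
\[
\mu\|u-v\|^2\le B_f(u,v)+B_f(v,u)=\ip h{u-v}.
\]
The right side is at most $2G\|u-v\|$, which gives (d). It is also at most $\sqrt{2LB_f(u,v)}\sqrt{2B_f(u,v)/\mu}$, which gives (b). Adding (a) in both orders gives $\|h\|^2\le L\ip h{u-v}$. Therefore
\[
\|u-v-\eta h\|^2\le\|u-v\|^2-\tfrac8{9L}\ip h{u-v}\le\big(1-\tfrac8{9\kappa}\big)\|u-v\|^2,
\]
and (c) follows.
\end{proof}

\emph{Relative concavity of hard thresholding.} Without the projection, the second inequality below is due to Liu and Barber~\cite[Lemma 1]{liubarber}.

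\begin{lemma}\label{lem:threshold}
Let $z=w_t-\eta\nabla f(w_t)$, $w=w_{t+1}$ and $\gamma=\frac12\sqrt{\bar k/k}$. Under either convention,
\[
\|w-z\|\le\|w_t-z\|,\qquad\ip{\bar w-w}{z-w}\le\gamma\|\bar w-w\|^2.
\]
\end{lemma}
\begin{proof}
Under (i), $w$ is a nearest $k$-sparse vector to $z$. Under (ii) with radius $R$, the squared distance from $z$ to $\W\cap\R^J$ is $\|z\|^2-\|z_J\|^2+(\|z_J\|-R)_+^2$. This is nonincreasing in $\|z_J\|$, so $w$ is a nearest $k$-sparse vector of $\W$. The first claim follows in both cases.

Suppose $w=\HT(z)=z_J$ with $|J|=k$. Put $\tau=\min_{j\in J}|z_j|$ and $a=|\supp(\bar w)\setminus J|\le\bar k$. The inner product is at most $\tau\sqrt a\,\|\bar w_{J^c}\|$. Since $|J\setminus\supp(\bar w)|\ge k-\bar k+a\ge ak/\bar k$,
\[
\|\bar w-w\|^2\ge\|\bar w_{J^c}\|^2+\tau^2ak/\bar k\ge\gamma^{-1}\tau\sqrt a\,\|\bar w_{J^c}\|.
\]
If the projection is active, then $w=\HT(sz)$ for some $s\in(0,1)$, and $\|w\|\ge\|\bar w\|$. Hence $\ip{\bar w-w}w\le-\frac12\|\bar w-w\|^2\le-\gamma\|\bar w-w\|^2$. Now write $z-w=s^{-1}(sz-w)+(s^{-1}-1)w$ and apply the previous case to $sz$.
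\end{proof}

\emph{Locating large gradient entries from few samples.}

\begin{lemma}\label{lem:witness}
Let $g^1,\dots,g^n\in\R^p$ have norm at most $G$ and mean $g$. Let $|J|\le k$ and $\lambda\in(0,1]$. There is $K\subseteq[n]$ with $|K|\le\min\{k,2\lambda^{-2}\}$ such that the set
\[
H(K):=\{j: |g^i_j|\ge\lambda G/\sqrt k\text{ for some }i\in K\}
\]
satisfies $|H(K)|\le2k\lambda^{-4}$ and $\|g_{J\setminus H(K)}\|\le2\lambda G$.
\end{lemma}
\begin{proof}
Each $i\in K$ contributes at most $k\lambda^{-2}$ coordinates, which gives the size bound. If $k\le2\lambda^{-2}$, put into $K$, for each $j\in J$, an index maximizing $|g_j^i|$. Then $|g_j|<\lambda G/\sqrt k$ on $J\setminus H(K)$.

Otherwise draw $\lceil\lambda^{-2}\rceil\le2\lambda^{-2}$ indices uniformly with replacement, and let $g'$ be the mean of the corresponding vectors. Since $\E\|g'-g\|^2\le\lambda^2G^2$, some draw has $\|g'-g\|\le\lambda G$. Let $K$ be its set of indices. Then $\|g'_{J\setminus H(K)}\|\le\lambda G$, and the triangle inequality finishes the proof.
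\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Proposition~\ref{prop:offset}}\label{app:offset}

Put $g_t=\nabla f(w_t)$, $s_t=\|w_{t+1}-w_t\|$ and
\[
\Delta_t=f(w_t)-f(\bar w),\quad a_t=\|w_t-\bar w\|^2,\quad D_t=B_f(\bar w,w_t),\quad E_t=B_f(w_t,\bar w).
\]
The first claim of Lemma~\ref{lem:threshold} says that $\ip{g_t}{w_{t+1}-w_t}\le-s_t^2/(2\eta)$. By smoothness,
\begin{equation}\label{eq:descent}
\Delta_{t+1}\le\Delta_t-\tfrac L4s_t^2.
\end{equation}
The second claim gives
\[
\eta\ip{g_t}{w_{t+1}-\bar w}\le\ip{w_t-w_{t+1}}{w_{t+1}-\bar w}+\gamma a_{t+1}=\tfrac12(a_t-a_{t+1}-s_t^2)+\gamma a_{t+1}.
\]
Smoothness also gives $\Delta_{t+1}\le\ip{g_t}{w_{t+1}-\bar w}+\frac L2s_t^2-D_t$. By Assumption~\ref{as:k}, $\gamma/\eta\le3\mu/(4\sqrt{32})\le7\mu/40$. Set
\[
A=\frac{3L}4-\frac{7\mu}{40},\qquad\theta=\frac{\mu}{5A}\in\Big[\frac1{4\kappa},1\Big).
\]
Using $\frac34D_t\ge\frac{3\mu}8a_t$ and $\frac{3L}4-\frac{3\mu}8=(1-\theta)A$, we obtain
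\[
\Delta_{t+1}\le(1-\theta)Aa_t-Aa_{t+1}-\tfrac14D_t-\tfrac L4s_t^2.
\]
Add $\theta$ times this inequality to $1-\theta$ times~\eqref{eq:descent}:
\begin{equation}\label{eq:pot1}
\Delta_{t+1}+\tfrac\mu5a_{t+1}\le(1-\theta)\big(\Delta_t+\tfrac\mu5a_t\big)-\tfrac\theta4D_t-\tfrac L4s_t^2.
\end{equation}

The two negative terms pay for the growth of $E_t$. We use the identity
\begin{equation}\label{eq:three}
B_f(u,\bar w)=B_f(v,\bar w)+\ip{\nabla f(v)-\nabla f(\bar w)}{u-v}+B_f(u,v).
\end{equation}
Together with Lemma~\ref{lem:basic}(a), applied on the union of the supports of $\bar w,w_t,w_{t+1}$, it gives $E_{t+1}\le E_t+\sqrt{2LD_t}\,s_t+\frac L2s_t^2$. Lemma~\ref{lem:basic}(b) gives $E_t\le2\sqrt\kappa D_t$. Finally,
\[
\sqrt{2LD_t/\kappa}\;s_t\le\frac{D_t}{4\kappa}+2Ls_t^2\le\theta D_t+2Ls_t^2.
\]
These three bounds yield
\begin{equation}\label{eq:pot2}
\frac{E_{t+1}}{\sqrt\kappa}\le(1-\theta)\frac{E_t}{\sqrt\kappa}+3\theta D_t+\tfrac52Ls_t^2.
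\end{equation}
Let $\Phi_t=\Delta_t+\frac\mu5a_t+E_t/(12\sqrt\kappa)$. Adding $\frac1{12}$ of~\eqref{eq:pot2} to~\eqref{eq:pot1} shows that $\Phi_{t+1}\le(1-\theta)\Phi_t$. Since $\Delta_0=\ip{g_0}{w_0-\bar w}-D_0$,
\[
\Phi_0\le G\sqrt{a_0}-\big(1-\tfrac25-\tfrac16\big)D_0\le G\sqrt{a_0}-\tfrac{13}{60}\mu a_0\le2G^2/\mu.
\]
The proposition follows because $1-\theta\le e^{-1/(4\kappa)}$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $B_\xi(w)=B_{\ell(\cdot;\xi)}(w,\bar w)$, $B_S(w)=B_f(w,\bar w)$ and $B(w)=\E B_\xi(w)$. Each $B_\xi$ is convex and nonnegative on $\R^p$, vanishes at $\bar w$, and is $2G$-Lipschitz on $\W$. Set
\[
\tau_n=\frac{G^2}{\mu n^2},\qquad\Gamma=\tau_n+f(\bar w)-f(\hat w),\qquad\varepsilon=\frac1{1000\kappa},
\]
and let $T_0=\lceil4\kappa\log(2n^2)\rceil$ and $m=\lceil\frac94\kappa\log(6/\varepsilon)\rceil$.

\textbf{Three key lemmas.} The first localizes the output in terms of its margin $\Gamma$.

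\begin{lemma}\label{lem:local}
Let $T\ge T_0$. On $\Ev$ we have $\Gamma\ge0$ and $B_S(\hat w)\le21\sqrt\rho\,\Gamma$. Moreover $\hat w$, and every $w_t$ with $T_0\le t\le T$, lies within distance $3\sqrt{\Gamma/\mu}$ of $\bar w$.
\end{lemma}
\begin{proof}
For $T_0\le t\le T$, Proposition~\ref{prop:offset} and~\eqref{eq:descent} give
\[
\frac\mu5\|w_t-\bar w\|^2+\frac{B_S(w_t)}{12\sqrt\kappa}\le\tau_n+f(\bar w)-f(w_t)\le\Gamma.
\]
Only the claims about $\hat w=\tilde w_T$ remain. Put $b=f(w_T)-f(\tilde w_T)$. The middle expression above equals $\Gamma-b$ at $t=T$, so $b\in[0,\Gamma]$. First-order optimality gives $b\ge B_f(w_T,\tilde w_T)\ge\frac\mu2\|w_T-\tilde w_T\|^2$. Hence
\[
\|\tilde w_T-\bar w\|\le\sqrt{5(\Gamma-b)/\mu}+\sqrt{2b/\mu}\le\sqrt{7\Gamma/\mu}.
\]
By~\eqref{eq:three} and Lemma~\ref{lem:basic}(a,b),
\[
B_S(\tilde w_T)\le B_S(w_T)+\sqrt{2LB_S(w_T)}\sqrt{2b/\mu}+2\sqrt\kappa\,b\le\big(14\sqrt\kappa+\sqrt{48}\,\kappa^{3/4}\big)\Gamma\le21\kappa^{3/4}\Gamma.\qedhere
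\]
\end{proof}

The second lemma shows that a cover of relative precision $\varepsilon$ is fine enough, although no smoothness was assumed for $F$.

\begin{lemma}\label{lem:cont}
Let $u,v\in\W$ be $k$-sparse and within distance $4r$ of $\bar w$, with $\|u-v\|\le\varepsilon r$. Then $B_S(u)-B_S(v)\le\mu r^2/80$ on $\Ev$. Moreover, for $\delta\in(0,1-\delta_n')$, the following deterministic inequality holds:
\[
B(u)-B(v)\le\frac{\mu r^2}{40}+\frac{Gr\log(1/\delta)}n.
\]
\end{lemma}
\begin{proof}
Let $z=v+(u-v)/\varepsilon$. Then $u=(1-\varepsilon)v+\varepsilon z$, $\|z-\bar w\|\le5r$ and $\|z-\bar w\|_0\le3k$. By convexity and nonnegativity,
\[
X(\xi):=(B_\xi(u)-B_\xi(v))_+\le\varepsilon B_\xi(z).
\]
On $\Ev$, the sample mean $\bar X$ is therefore at most $\frac{25}2\varepsilon Lr^2=\mu r^2/80$. This proves the first claim.

Also $X\le2G\varepsilon r$. By Lemma~\ref{lem:tail}, $\E X\le2\bar X+12G\varepsilon r\log(1/\delta)/n$ with probability at least $1-\delta$. This event intersects $\Ev$ because $\delta+\delta_n'<1$. Evaluating at a sample in the intersection proves the second claim.
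\end{proof}

For the third lemma, define a \emph{family of complexity $D$} to be a nonrandom list of at most $e^D$ pairs $(K,v)$. In each pair, $K\subseteq[n]$ has size at most $D$, and $v$ is a function of $(\xi_i)_{i\in K}$ whose values are $k$-sparse points of $\W$.

\begin{lemma}\label{lem:cover}
There is an absolute constant $C_0\ge1$ with the following property. Let $k\le n$, $T\ge T_0+m$ and $r\ge Gk/(\mu n)$. There is a family of complexity $C_0d$ such that, on $\Ev\cap\{\Gamma\le\mu r^2\}$, one of its members satisfies $\|v-\hat w\|\le\varepsilon r$.
\end{lemma}
\begin{proof}
\emph{The case $d=d_1$.} For each $J$ of size $k$, take a maximal $\varepsilon r$-separated subset of $\{w\in\W\cap\R^J:\|w-\bar w\|\le3r\}$, and use $K=\emptyset$. There are at most $(ep/k)^k(1+6/\varepsilon)^k\le e^{C_0d_1}$ points in total. By Lemma~\ref{lem:local}, one of them is within $\varepsilon r$ of $\hat w$.

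\emph{The case $d=d_2$.} Now $\W$ is coordinate-closed. Then $\Pi_\W$ maps $\R^J$ into $\R^J$, because $\|z-w_J\|\le\|z-w\|$ for $z\in\R^J$. On the stated event there are $k$-sparse points $u_0,\dots,u_m\in\W$ and sets $J_i$ of size at most $k$ such that
\[
\|u_0-\bar w\|\le3r,\qquad u_{i+1}=\Pi_\W\big((u_i-\eta\nabla f(u_i))_{J_i}\big),\qquad u_m=\hat w.
\]
For $\hat w=w_T$, take $u_i=w_{T-m+i}$. For $\hat w=\tilde w_T$, take $u_i=\tilde w_T$ and $J_i=\supp(w_T)$; the recursion is then the optimality condition. In both cases Lemma~\ref{lem:local} gives the bound on $u_0$.

We shadow this sequence, starting from $v_0=\bar w$. Let $\lambda=\varepsilon k/(9n)$. In each coordinate subspace of dimension at most $k$, fix a $\lambda G$-net of the ball of radius $G$ with at most $(3/\lambda)^k$ points. Given $v_i$, apply Lemma~\ref{lem:witness} to the vectors $\nabla\ell(v_i;\xi_l)$, $l\in[n]$, and the set $J_i$. This produces $K_i$ and $H_i=H(K_i)$. Choose a net point $\hat g_i\in\R^{J_i\cap H_i}$ within $\lambda G$ of $\nabla_{J_i\cap H_i}f(v_i)$, and set
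\[
v_{i+1}=\Pi_\W\big((v_i)_{J_i}-\eta\hat g_i\big).
\]
Then $v_{i+1}\in\W$ is $k$-sparse, and $\|\hat g_i-\nabla_{J_i}f(v_i)\|\le3\lambda G$. Projections are nonexpansive, so Lemma~\ref{lem:basic}(c) with $I=J_i\cup\supp(u_i)\cup\supp(v_i)$ gives
\[
\|v_{i+1}-u_{i+1}\|\le\Big(1-\frac4{9\kappa}\Big)\|v_i-u_i\|+\frac{2\lambda G}L.
\]
Consequently $\|v_m-\hat w\|\le3re^{-4m/(9\kappa)}+9\lambda G/(2\mu)\le\varepsilon r$.

It remains to count descriptions. Given $v_i$, the point $v_{i+1}$ is determined by the samples indexed by $K_i$ and the following four items.
\begin{enumerate}
\item The set $K_i$, for which there are at most $(en/k)^k$ choices. Together with $v_i$ and those samples, it determines $H_i$.
\item The set $J_i\cap\supp(v_i)$, listed by positions within $\supp(v_i)$: at most $2^k$ choices.
\item The set $J_i\cap H_i$, listed by positions within $H_i$: at most $(2e\lambda^{-4})^k$ choices.
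\item The index of $\hat g_i$ in its net: at most $(3/\lambda)^k$ choices.
\end{enumerate}
These items range over sets that do not depend on $S$. Each sequence of $m$ such instructions defines a pair $(K,v)$ with $K=\bigcup_iK_i$ and $v=v_m$. If an instruction cannot be carried out, or produces a vector that is not $k$-sparse, we set $v=\bar w$. We have $|K|\le mk\le C_0d_2$, and the logarithm of the number of pairs is at most $mk\log\big(12e^2n/(k\lambda^5)\big)\le C_0d_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q=(C_0d+\log(4/\delta))/n$ and $\zeta=\|\nabla F_S(\bar w)-\nabla F(\bar w)\|_{(2k)}$. Note that $\psi_\rho$ is nondecreasing and $\psi_\rho(ax)\le a^2\psi_\rho(x)$ for $a\ge1$. So it suffices to prove~\eqref{eq:main1} with $\psi_\rho(q)$ in its last term.

If $q>1$, this follows from Lemma~\ref{lem:basic}(d), which bounds the excess risk by $2G^2/\mu$ on $\Ev$. Assume $q\le1$. Then $\kappa\le k\le d\le n$, so the hypothesis on $T$ gives $T\ge T_0+m$. With $C_1=10^5$, define
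\[
r_0=\frac{C_1G}\mu\min\{\sqrt q,\sqrt\rho\,q\}\ge\frac{C_1Gq}\mu,\qquad r_j=2^jr_0,\qquad\beta_j=8Gr_j2^jq.
\]

\emph{Step 1: concentration.} For each $j\ge0$, take the family of Lemma~\ref{lem:cover} at radius $r_j$. Fix a member $(K,v)$ and condition on $(\xi_i)_{i\in K}$. If $\|v-\bar w\|\le4r_j$, the variables $B_{\xi_i}(v)$, $i\notin K$, are i.i.d.\ in $[0,8Gr_j]$, and their sum is at most $nB_S(v)$. Lemma~\ref{lem:tail} with $t=2^jnq\ge|K|$ gives
\begin{equation}\label{eq:conc}
B(v)-B_S(v)\le\sqrt{2\beta_jB_S(v)}+5\beta_j
\end{equation}
except with probability $e^{-2^jnq}\le e^{-C_0d}(\delta/4)^{j+1}$. By a union bound, with probability at least $1-\delta/2$, inequality~\eqref{eq:conc} holds for all $j$ and all members with $\|v-\bar w\|\le4r_j$. We work on the intersection of this event with $\Ev$.

\emph{Step 2: the margin absorbs the Bregman part.} Let $j\ge0$ be the least index with $\Gamma\le\mu r_j^2$, and write $r=r_j$. Then $\Gamma\ge\mu(r^2-r_0^2)/4$, and $\|\hat w-\bar w\|\le3r$ by Lemma~\ref{lem:local}. Choose a member $v$ within $\varepsilon r$ of $\hat w$. Lemmas~\ref{lem:local} and~\ref{lem:cont}, together with the Lipschitz bound, give $B_S(v)\le\min\{22\sqrt\rho\,\mu r^2,8Gr\}$. Therefore
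\[
\frac{\beta_j}{\mu r^2}=\frac{8Gq}{\mu r_0}\le\frac8{C_1},\qquad
\frac{2\beta_jB_S(v)}{(\mu r^2)^2}\le\frac{16Gq}{\mu r_0}\min\Big\{22\sqrt\rho,\frac{8G}{\mu r_0}\Big\}\le\frac{352}{C_1}.
\]
For the last inequality, use the first entry of the minimum when $\sqrt\rho\,q\le\sqrt q$, and the second otherwise. Now bound $B(\hat w)-B(v)$ and $B_S(v)-B_S(\hat w)$ by Lemma~\ref{lem:cont}, noting that $Gr\log(1/\delta)/n\le Grq\le\mu r^2/C_1$. With~\eqref{eq:conc} this gives
\[
B(\hat w)-B_S(\hat w)\le\Big(\frac3{80}+\frac{41}{C_1}+\sqrt{\frac{352}{C_1}}\Big)\mu r^2\le\frac{\mu r^2}8.
\]

\emph{Step 3: conclusion.} By the definitions of $\Gamma$, $B$ and $B_S$,
\begin{align*}
F(\hat w)-F(\bar w)&=\tau_n-\Gamma+\ip{\nabla F(\bar w)-\nabla F_S(\bar w)}{\hat w-\bar w}+B(\hat w)-B_S(\hat w)\\
&\le\tau_n+\frac{\mu r_0^2}4+3r\zeta-\frac{\mu r^2}8\ \le\ \tau_n+\frac{\mu r_0^2}4+\frac{18\zeta^2}\mu.
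\end{align*}
Since $\tau_n\le\mu r_0^2=C_1^2G^2\psi_\rho(q)/\mu$, this proves~\eqref{eq:main1}.

Finally, $\E\|\nabla F_S(\bar w)-\nabla F(\bar w)\|\le G/\sqrt n$, and changing one sample changes this norm by at most $2G/n$. McDiarmid's inequality gives $\zeta\le G(1+\sqrt{2\log(2/\delta)})/\sqrt n$ with probability at least $1-\delta/2$. Together with $\psi_\rho(x+y)\le4\psi_\rho(x)+4y$, this proves~\eqref{eq:main2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Let $Z(r)$ be the supremum of $(F-F_S)(w)-(F-F_S)(\bar w)$ over the $k$-sparse $w\in\W$ with $\|w-\bar w\|\le3r$. The term $R$ cancels in this expression. Symmetrization and the contraction inequality give $\E Z(r)\le6r\Lambda\mathfrak R_n$. Changing one sample changes $Z(r)$ by at most $6Gr/n$. Put
\[
r_0=\frac{24}\mu\Big(\Lambda\mathfrak R_n+G\sqrt{\frac{\log(2/\delta)}n}\Big),\qquad r_j=2^jr_0.
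\]
By McDiarmid's inequality and a union bound, with probability at least $1-\delta$, for all $j\ge0$,
\[
Z(r_j)\le6r_j\Big(\Lambda\mathfrak R_n+G\sqrt{\frac{\log(2^{j+1}/\delta)}n}\Big)\le\frac{\mu r_j^2}4.
\]
On $\Ev$, take the least $j$ with $\Gamma\le\mu r_j^2$, so that $\Gamma\ge\mu(r_j^2-r_0^2)/4$. Lemma~\ref{lem:local} gives $\|\hat w-\bar w\|\le3r_j$. Hence $F(\hat w)-F(\bar w)\le\tau_n-\Gamma+Z(r_j)\le\tau_n+\mu r_0^2/4$, as required.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The symbols introduced in this subsection are local to it.

\textbf{Parameters.} Let $g=G/20$ and
\begin{gather*}
b=\max\Big\{16,\Big\lfloor\frac{\min\{p,n/\kappa\}}k\Big\rfloor\Big\},\qquad h=\min\Big\{\frac{k\log b}{80},\frac n{16}\Big\},\\
\omega^2=\max\Big\{\frac{4h}n,\frac{5000}\kappa\Big\},\qquad\alpha=\frac h{n\omega^2}=\min\Big\{\frac14,\frac{\kappa h}{5000n}\Big\}.
\end{gather*}
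Then $kb\le p$, $0<\omega\le\frac12$, $h\ge4$ and $h\ge c\min\{d_-,n\}\ge c\min\{k,n\}$. Also $\alpha\sqrt b\le1$. This is clear if $b=16$. Otherwise $b\le n/(\kappa k)$, and so $\alpha\le(\log b)/b\le b^{-1/2}$.

\textbf{Sparse directions.} Write $w=(s,x)\in\R\times\R^{p-1}$. Group $(k-1)b$ coordinates of $x$ into $k-1$ blocks of size $b$. Let $\bar u$ equal $(k-1)^{-1/2}$ on these coordinates and zero elsewhere, so $\|\bar u\|=\sqrt b$. Keeping one entry of $\bar u$ in each block gives a unit vector $u$ with $\ip{\bar u}u=1$.

There are $b^{k-1}$ such vectors. Each has inner product greater than $\frac12$ with at most $2^{k-1}b^{(k-1)/2}$ of them. A greedy choice therefore yields a set $\mathcal U$ with pairwise inner products at most $\frac12$ and
\[
|\mathcal U|\ge(\sqrt b/2)^{k-1}\ge b^{k/8}\ge e^{10h}.
\]

\textbf{The data.} A data point $\xi=(\iota,(\sigma_u)_{u\in\mathcal U})$ consists of a Bernoulli variable $\iota$ of mean $\alpha$ and uniform signs $\sigma_u$, all independent. Put
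\[
c_u(\xi)=g\iota\,\frac{3+\sigma_u}4,\qquad\bar c=\E c_u=\frac{3\alpha g}4,\qquad\Delta=\frac{\omega\alpha g}8=\frac{\omega\bar c}6.
\]
Let $N=\sum_i\iota_i$. Define $\Ev$ as the event that $|N-\alpha n|\le\omega\alpha n/6$ and that some $u\in\mathcal U$ satisfies $\sum_i\iota_i\sigma_{i,u}\le-\omega\alpha n$. On $\Ev$, fix such a vector $u=u(S)$ as a function of the multiset $S$. Then
\begin{equation}\label{eq:slope}
\frac1n\sum_ic_u(\xi_i)\le\bar c-\Delta.
\end{equation}

By the Chernoff bound, the condition on $N$ fails with probability at most $2e^{-h/108}$. Condition on $(\iota_i)$ satisfying it, so that $N/(\alpha n)\in[\frac{11}{12},\frac{13}{12}]$. Let $P$ be the law of $N$ uniform signs, let $Q$ be the law of $N$ independent signs of mean $-2\omega$, and let $A$ be the event that their sum is at most $-\omega\alpha n$. Chebyshev's inequality gives $Q(A)\ge1-2/h\ge\frac12$. By data processing,
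\[
\tfrac12\log\frac1{P(A)}-\log2\le\mathrm{KL}(Q\|P)\le4\omega^2N\le\tfrac{13}3h,
\]
so $P(A)\ge\frac14e^{-9h}$. The signs for different $u$ are independent. Hence no suitable $u$ exists with probability at most $\exp(-e^h/4)$. Altogether, $\mathbb P(\Ev)\ge1-3e^{-h/108}$.

\textbf{The loss.} Let $\lambda=L/(4\alpha)$, and let $P_\xi$ be the convex hull of $0$ and the points $c_u(\xi)u$, $u\in\mathcal U$. Define
\[
\varphi_\xi(x)=\max_{z\in P_\xi}\Big\{\ip zx-\frac{\|z\|^2}{2\lambda}\Big\}.
\]
This function is convex, vanishes at $0$, and has gradient $\Pi_{P_\xi}(\lambda x)$. So it is $g$-Lipschitz and $\lambda$-smooth, and it is identically zero if $\iota=0$.

For $u'\ne u$ we have $c_{u'}\ip{u'}u\le g\iota/2\le c_u$. Thus $P_\xi$ lies in the half-space $\{z:\ip zu\le c_u\}$ and contains the segment $[0,c_uu]$. It follows that, for all $u\in\mathcal U$ and $y\ge0$,
\begin{equation}\label{eq:ray}
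\nabla\varphi_\xi(yu)=\min\{\lambda y,c_u(\xi)\}\,u,\qquad\E\varphi_\xi(yu)\ge\bar cy-\frac{\alpha g^2}{2\lambda}=\bar cy-\frac{2\alpha^2g^2}L.
\end{equation}

Put $\beta=\mu/(2\sqrt b)$ and $a_0=2\mu\bar c/\beta=3\alpha g\sqrt b\le3g$. The data space is finite, so we can choose numbers $a(\xi)\in[(1-\omega/12)a_0,a_0]$ that are linearly independent over $\mathbb Q$. The mean $a_S=\frac1n\sum_ia(\xi_i)\in[0.9a_0,a_0]$ then determines the multiset $S$. Summing finitely many bump functions with disjoint supports, we obtain a nonrandom $\chi\in C_c^\infty(\R^p)$, supported in the slab $\{0.5\eta a_0<s<1.2\eta a_0\}$, such that
\[
\nabla\chi(\eta a_S,0)=(0,-u(S))\qquad\text{for every }S\in\Ev.
\]
Choose $\epsilon>0$ such that $\epsilon\|\nabla\chi\|\le g$ and $\epsilon\|\nabla^2\chi\|_{\mathrm{op}}\le\mu/2$ everywhere. The loss is
\[
\ell(s,x;\xi)=\mu s^2+\mu\|x\|^2-\beta s\ip{\bar u}x-a(\xi)s+\varphi_\xi(x)+\epsilon\chi(s,x),
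\]
and $\W$ is the centered ball of radius $6g/\mu$. Adding a constant makes the loss nonnegative, and it is bounded on $\W$.

\textbf{The assumptions hold.} The Hessian of the quadratic part has eigenvalues in $[\frac32\mu,\frac52\mu]$. So each loss is $\mu$-strongly convex on $\R^p$. On $\W$ its gradient has norm at most $15g+3g+g+g=G$. On $\Ev$, the function $f$ is smooth with constant $3\mu+\lambda N/n\le L$.

Consequently the iteration~\eqref{eq:iht} does not increase $f$. Since $\nabla f(0)=(-a_S,0)$, every $w$ with $f(w)\le f(0)$ has $\|w\|\le2a_S/\mu\le6g/\mu$. The iterates therefore stay in $\W$.

\textbf{The trajectory.} Work on $\Ev$, write $u=u(S)$, and let $J$ consist of the $s$-coordinate and the support of $u$. Thus $|J|=k$. The first iterate is $w_1=(\eta a_S,0)$. We claim that for every $t\ge2$,
\begin{equation}\label{eq:traj}
w_t=(s_t,y_tu)\qquad\text{with }s_t\ge1.35\eta a_0\text{ and }y_t>0.
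\end{equation}
Set $s_1=\eta a_S$ and $y_1=0$. At $w_1$, and at any $w_t$ satisfying~\eqref{eq:traj}, the gradient step equals
\[
\big((1-2\eta\mu)s_t+\eta a_S+\eta\beta y_t,\ \ \eta\beta s_t\bar u+y'u\big)\qquad\text{for some }y'>0.
\]
Indeed, $y'=\eta\epsilon$ for $t=1$. For $t\ge2$ the function $\chi$ vanishes near $w_t$, and~\eqref{eq:ray} gives $y'\ge y_t(1-\eta(2\mu+\lambda N/n))\ge y_t/3$.

The entries of this vector outside $J$ lie in $[0,\eta\beta s_t/\sqrt{k-1}]$. The entries on the support of $u$ are strictly larger, because $y'>0$. So is the first entry, because $1-2\eta\mu\ge\frac12>\eta\beta$. Hence $\HT$ keeps exactly $J$. Moreover $s_{t+1}\ge s_t/2+0.9\eta a_0\ge1.35\eta a_0$, and $y_{t+1}=\eta\beta s_t+y'>0$. This proves~\eqref{eq:traj}.

IHT is therefore gradient descent for $f$ on $\R^J$. The minimizer $w^\circ$ of $f$ on $\R^J$ lies in $\W$, and it equals $\tilde w_T$ for every $T\ge2$. By Lemma~\ref{lem:basic}(c),
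\begin{equation}\label{eq:conv}
\|w_T-w^\circ\|\le\frac{12g}\mu e^{-4(T-2)/(9\kappa)}.
\end{equation}
Passing to the limit in~\eqref{eq:traj} shows that $w^\circ=(s,yu)$ with $s\ge1.35\eta a_0$ and $y\ge0$.

\textbf{The excess risk.} Stationarity of $w^\circ$, together with~\eqref{eq:slope} and~\eqref{eq:ray}, gives
\[
2\mu s=a_S+\beta y,\qquad\beta s\le2\mu y+\bar c-\Delta.
\]
We have $\beta a_S/(2\mu)\in[\bar c-\Delta/2,\bar c]$ and $\beta^2/(2\mu)\le\mu/8$. So the first relation implies $\bar c-\Delta/2\le\beta s\le\bar c+\mu y/8$, and the second then gives $y\ge\Delta/(4\mu)$.

The point $(s,0)$ is $1$-sparse and lies in $\W$, so $F(\bar w)\le F(s,0)$. The function $\chi$ vanishes at both $(s,0)$ and $(s,yu)$. By~\eqref{eq:ray} and $\omega^2\ge5000/\kappa$,
\begin{align*}
F(w^\circ)-F(\bar w)&\ge\mu y^2-\beta sy+\bar cy-\frac{2\alpha^2g^2}L\ \ge\ \frac78\mu y^2-\frac{2\alpha^2g^2}L\\
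&\ge\frac{\alpha^2g^2}\mu\Big(\frac{7\omega^2}{8192}-\frac2\kappa\Big)\ \ge\ \frac{\alpha^2\omega^2g^2}{2500\mu}.
\end{align*}
Finally,
\[
\alpha^2\omega^2=\frac{\alpha h}n=\min\Big\{\frac h{4n},\frac{\kappa h^2}{5000n^2}\Big\}\ge c\,\psi_\kappa(d_-/n).
\]
This proves the claim for $\tilde w_T$. The bound just obtained is at least $cG^2/(\mu n^2)$, and $F$ is $G$-Lipschitz on $\W$. By~\eqref{eq:conv}, half of this bound holds for $w_T$ once $T\ge C\kappa\log(en)$.\qed

\subsection{Proof of Proposition~\ref{prop:lecam}}\label{app:lecam}

Let $e_1$ be the first coordinate vector, and take $\ell(w;\xi)=\frac\mu2\|w\|^2-\frac G2\xi\ip{e_1}w$ on the centered ball of radius $G/(2\mu)$. Here $\xi\in\{\pm1\}$ has mean $+\nu$ or $-\nu$, where
\[
\nu^2=\tfrac14\min\{1,\log(1/(4\delta))/n\}.
\]
The assumptions hold for every sample. We have $\bar w=\pm G\nu e_1/(2\mu)$ and $F(w)-F(\bar w)=\frac\mu2\|w-\bar w\|^2$. So an output whose first coordinate does not have the sign of the mean has excess risk at least $G^2\nu^2/(8\mu)$.

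The Kullback--Leibler divergence between the two sample laws is $n\nu\log\frac{1+\nu}{1-\nu}<4n\nu^2$. The Bretagnolle--Huber inequality states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $A$. Under one of the two laws, the sign is therefore wrong with probability greater than $\frac14e^{-4n\nu^2}\ge\delta$. Since $\log(1/(4\delta))\ge\frac13\log(1/\delta)$ for $\delta\le1/8$, the proposition follows.\qed

\end{document}
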